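# Iterated Hebbian learning creates compositional language through a tight bottleneck, with an exact limit law for two attributes

Claude

*Autonomous unpublished manuscript*

**The founding claim of iterated learning is that language becomes compositional because each learner sees only a small part of it. Recent exact theory for linear networks explains how existing structure survives, but its learners see every meaning and cannot create structure. Here we prove the claim for networks that take one gradient step from zero output (Hebbian learning), produce their highest-scoring symbol, and break ties by random preferences among features. Meanings have $k$ attributes with $q$ values each, where $k$ is fixed and $q\to\infty$. Each learner sees about $m$ uniformly sampled examples. If $q\ll m\ll q\log q$, a fully holistic language becomes compositional after $\Theta(\log q)$ generations: on all but a vanishing fraction of meanings, each slot of the signal expresses a single attribute, with little homonymy. For two attributes and $m\le q^{1+o(1)}$, both inequalities are needed for this to happen stably and with high probability. When $m=O(q)$, the language never stabilizes. When $m\gg q\log q$, it freezes into a noncompositional hierarchy for superpolynomially many generations. In this two-attribute setting we find the limit law of compositionality throughout the transition, in terms of a Brownian bridge smoothed by a diffusion.**

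iterated learning | compositionality | transmission bottleneck

> **Significance.** Simulations have long suggested that scarce data push languages toward reusable parts. We prove this for a simple neural learner in the limit of large vocabularies, starting from a language with no structure. When meanings have two attributes, we also show that a modest increase in data prevents compositionality. The sampling noise of a tight bottleneck is what makes different parts of the vocabulary agree on one grammar.

A speaker of English uses one position for a color and another for an animal, whichever color and animal are involved. Iterated learning (IL) attributes such regularity to inheritance. Each generation rebuilds the language from a limited sample, and only patterns that can be recovered from such samples persist (1, 2). This restriction is called the transmission bottleneck. Its effects have been studied in simulations (1–3) and in the laboratory (4).

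Jarvis et al. (5) recently solved the dynamics of IL in linear networks. They showed that stopping each learner early can remove noncompositional modes while preserving compositional ones. They also identified three things their model omits: learners do not sample the language, signals are not discrete, and structure absent from the first language cannot appear later. They proposed combining the transmission bottleneck with limited training as a direction for future work.

We include all three ingredients and limit training to one gradient step. We first reduce the resulting dynamics to a competition between features. We then prove that a tight bottleneck creates compositionality for any fixed number of attributes. Finally, for two attributes, we determine how this effect disappears as the bottleneck widens.

## Iterated Learning Dynamics of Hebbian Networks

Fix $k\ge2$. A *feature* is an attribute together with one of its $q$ values. A *meaning* $x=(x_1,\dots,x_k)$ contains one feature of each attribute. The *slice* of a feature is the set of meanings that contain it.

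We describe one slot of the signal and add further slots later. A *language* $L$ maps meanings to an alphabet of $q^k$ symbols. The initial language $L_0$ is any bijection, so every meaning has its own symbol.

Learner $g\ge1$ receives a Poisson number of examples with mean $m=sq$. The examples are independent uniform meanings labeled by $L_{g-1}$, so each feature is seen $s$ times on average. Let $N_g(\sigma,v)$ count the examples that contain feature $v$ and carry symbol $\sigma$. For a feature that is never seen, the learner invents a word by giving count 1 to a uniformly random symbol. The score of $\sigma$ at $x$ is

$$f_g(\sigma,x)=\sum_{v\in x}N_g(\sigma,v)+\sum_{\text{examples }x'\text{ labeled }\sigma}b(|x\cap x'|),\tag{1}$$

where $b\ge0$ is arbitrary except that $b(0)=b(1)=0$.

Apart from invention and scale, Eq. 1 is the result of one gradient step on the quadratic loss from zero output.

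- A linear network with one-hot features has $b=0$.
- Adding an item-specific input of intensity $r$, as in ref. 5, gives $b(k)=r^2$.
- Consider an infinitely wide, bias-free tanh network of any depth in the kernel regime (6). Its kernel is $K(|x\cap x'|/k)$, where $K$ is an odd power series with nonnegative coefficients. This gives $b(j)=K(j/k)/K(1/k)-j\ge0$. Kernels that depend on overlap are studied in ref. 7.

The learner produces the highest-scoring symbol. To break ties it draws independent uniform variables $U_v$ and $U_{\sigma,v}$. Then $L_g(x)$ is the symbol in the pair $(\sigma,v)$, with $v\in x$, that lexicographically maximizes

$$\big(f_g(\sigma,x),\;N_g(\sigma,v),\;U_v,\;U_{\sigma,v}\big).$$

The rule makes no reference to which attribute a feature belongs to.

The *name* $\alpha_g(v)$ of a feature is the symbol maximizing $(N_g(\sigma,v),U_{\sigma,v})$. Its *level* $n_g(v)$ is the count of that name. One feature is *stronger* than another if its pair $(n_g(v),U_v)$ is lexicographically larger. Let $y_g(v)$ be the fraction of the slice of $v$ on which $v$ is the strongest feature. While homonymy is rare, almost every meaning receives the name of its strongest feature, and

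$$n_{g+1}(v)\approx\max\{1,\operatorname{Poisson}(s\,y_g(v))\}.\tag{2}$$

For $k=2$ the mechanism is easy to see. Let $F(u)$ be the fraction of attribute 2 that is weaker than the feature of rank $u\in[0,1]$ in attribute 1. Without sampling noise, that feature beats rank $u'$ in the next generation exactly when $F(u)>F^{-1}(u')$. One generation therefore replaces $F$ by $F\circ F$, which doubles small departures from the identity. For general $k$ the factor is

$$\lambda=\frac{k}{k-1}.$$

The initial departure is a Brownian bridge of size $q^{-1/2}$. It takes order $\log q$ generations to become visible, and meanwhile sampling noise smooths it. Over $\tau s$ generations the smoothing approaches $Q_\tau f(t)=\mathbb E_t f(X_\tau)$, where

$$dX=\sqrt{\kappa(X)}\,dW,\qquad \kappa(t)=\frac{t^{3-k}}{(k-1)^2},\tag{3}$$

and $X$ is absorbed at 0 and 1. If $s\ll\log q$, smoothing finishes first and one attribute leads at every rank. If $s\gg\log q$, different attributes lead at different ranks.

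## Comparison to Prior Models of IL

The closest model is the associative network of Smith, Kirby and Brighton (2). The idea that a bottleneck makes such learners develop compositional language comes from their simulations. Brighton (8) calculated the relative stability of given holistic and compositional languages. Neural simulations have since explored learning speed (3), the best bottleneck size (9) and meaning frequencies (10).

Rigorous results concern other questions. Bayesian learners that sample from their posterior converge to their prior (11). For learners that maximize the posterior, a bottleneck can amplify a preference already in the prior (12). Repeated regression on continuous outputs filters existing components (5, 13, 14).

To our knowledge, none of these analyses proves both that a tight bottleneck creates compositionality from a holistic start and that a wider one prevents it in the same learners.

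## Formalizing the Emergence of Compositionality

We use the positional notion of compositionality common in IL (3, 9): a slot should express the same attribute in every context.

**Definition 1:** Let $\mathrm{Comp}_i(L)$ be the largest fraction of meanings on which $L$ agrees with a function of $x_i$ alone, and let $\mathrm{Comp}(L)=\max_i\mathrm{Comp}_i(L)$. Let $\mathrm{Hom}(L)$ be the largest fraction of meanings that share one symbol.

An ideal slot has $\mathrm{Comp}=1$ and $\mathrm{Hom}=1/q$. A degenerate slot has $\mathrm{Hom}=1$. The initial language has $\mathrm{Comp}=q^{1-k}$.

**Definition 2:** Let $d(L,L')$ be the fraction of meanings on which two languages differ. The chain *settles at* $T$ if, for every deterministic $H\ge1$ with $\log H=o(s)$,

$$\max_{T\le g\le T+H}d(L_g,L_T)\to0\quad\text{in probability.}$$

All limits are taken as $q\to\infty$. "Whp" means with probability tending to 1.

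**The Benefit of a Tight Bottleneck.** Our first result shows that slightly more than $q$ examples, out of $q^k$ meanings, suffice.

**Theorem 1.** *Fix $k\ge2$. Suppose that $s\to\infty$ and $s=o(\log q)$. There is a deterministic*

$$T^*=(1+o(1))\frac{\log q}{2\log\lambda}$$

*with the following properties.*

*(a) The chain settles at $T^*$, and $\mathrm{Comp}(L_{T^*})\to1$ in probability. Whp $\mathrm{Hom}(L_{T^*})\le q^{-1+o(1)}$.*

*(b) For fixed $\delta>0$, $\mathrm{Comp}(L_g)\to1/k$ in probability, uniformly over $1\le g\le(1-\delta)T^*$.*

**Proof Sketch:** We linearize the distributions of strength around the state in which all attributes are equal. Smoothing leaves only the positive leading eigenfunction of Eq. 3, so one attribute leads throughout. Once its lead exceeds the sampling noise, its features steadily overtake all others. Full proofs are in *SI Appendix*.

Part (b) gives the number of generations needed, to leading order. Part (a) implies systematic generalization, since the next learner reproduces almost the whole language from a vanishing fraction of it.

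**The Requirement of a Tight Bottleneck.** Let $B$ be a standard Brownian bridge on $[0,1]$. The *nodal intervals* of a continuous function are the components of the set where it is nonzero. Each nodal interval $I$ has a length $|I|$ and a sign.

**Theorem 2.** *Let $k=2$ and $s=q^{o(1)}$, and suppose that $(\log_2q)/(2s)\to\tau\in[0,\infty)$. The chain settles at a deterministic $T^*=(\frac12+o(1))\log_2q$. Whp $\mathrm{Hom}(L_{T^*})\le q^{-1+o(1)}$, and in distribution*

$$\mathrm{Comp}(L_{T^*})\to\frac12+\frac12\Big|\sum_I\operatorname{sign}(I)\,|I|^2\Big|,\tag{4}$$

*where $I$ ranges over the nodal intervals of $Q_\tau B$.*

*Let $p(\tau)$ be the probability that this limit equals 1. Then $p$ is nondecreasing, $p(0)=0$, $0<p(\tau)<1$ for $\tau>0$, and $p(\tau)\to1$ as $\tau\to\infty$.*

**Proof Sketch:** At the end of the linear phase, the lead of attribute 1 is proportional to $Q_\tau B$. Self-composition doubles the lead on each nodal interval until one attribute wins that whole interval. Each such win has a score margin proportional to $s$, which protects it from sampling noise.

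The case $\tau=0$ is the wide bottleneck, $m\gg q\log q$. Here Definition 2 permits $H=q^A$ for every fixed $A$, so the failure outlasts any polynomial number of generations.

The frozen language is a hierarchy. Features fall into ranked classes, and the slot names the feature in the higher class. Within a class, the sign decides which attribute is named. The class sizes are the excursion lengths of $B$, which have the Poisson–Dirichlet $(\frac12,\frac12)$ law (15). The signs are independent and fair, and a size-biased length has density $1/(2\sqrt u)$. Hence

$$\mathbb E\big(2\,\mathrm{Comp}(L_{T^*})-1\big)^2\to\int_0^1\frac{u^3}{2\sqrt u}\,du=\frac17 .$$

Under a tight bottleneck the same quantity tends to 1.

**Corollary 3.** *Let $k=2$ and $m\le q^{1+o(1)}$. The chain settles at some deterministic $T=O(\log q)$ with $\mathrm{Comp}(L_T)\to1$ in probability if and only if $q\ll m\ll q\log q$.*

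**Proof:** Theorem 1 gives sufficiency. If the condition fails, pass to a subsequence on which either $s$ is bounded or Theorem 2 applies.

All $k$ features of a given meaning go unseen with probability at least $e^{-ks}$, and the meaning then receives an invented symbol. So $\mathbb E\,d(L_g,L_{g+1})\ge e^{-ks}(1-kq^{-k})$, and the chain cannot settle when $s$ is bounded.

When Theorem 2 applies we may take $H=\log^2q$. Then $d(L_T,L_{T^*})\to0$, and $\mathrm{Comp}(L_T)\to1$ would contradict $p(\tau)<1$. ∎

**Signals with Several Slots.** Now give the signal a fixed number $\ell$ of slots, each initially holistic. They share the training meanings but have independent inventions and tie-breaking variables.

**Corollary 4.** *Under the hypotheses of Theorem 1, the attributes expressed by the slots at $T^*$ are asymptotically independent and uniform. With probability at least $1-k(1-1/k)^\ell-o(1)$, every attribute has a slot and the signal of a uniform meaning has entropy $(1-o(1))k\log q$.*

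## Discussion

In this model the bottleneck does more than filter out what is hard to learn. Even under a wide bottleneck, learners quickly attach symbols to features. Scarce data add enough noise for separate parts of the vocabulary to agree on what a slot is for. This requires neither depth nor an explicit pressure against homonymy, in contrast to the continuous setting of ref. 5, where shallow learners lose the language.

The results have several limits:

- Necessity of the upper threshold is proved only for two attributes and $m\le q^{1+o(1)}$. For $k\ge3$ we prove emergence but no converse.
- Compositionality holds up to a vanishing fraction of exceptions, and stability is proved for $e^{o(s)}$ generations.
- The proofs use one-step learning and the stated tie rule.

Whether the threshold persists under longer training or Zipfian frequencies remains open.

## Materials and Methods

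All results are analytical. Lemma 1 reduces the network to Eq. 2 while controlling homonymy. Lemmas 2 and 3 analyze the smoothing operator. Lemmas 4 to 6 treat the linear phase, and Lemma 7 proves stability. The outside tools are standard concentration and moment inequalities, Donsker's theorem, diffusion approximation (16) and Fourier–Bessel expansions (17).

## SI Appendix

Throughout, $s\to\infty$ and $s=q^{o(1)}$. Positive constants $c,C$ may depend on $k$ and on a fixed $\delta$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$, using the Euclidean norm across attributes. It suffices to prove each limit along a subsequence of an arbitrary sequence.

Slices of one attribute are disjoint. So, given the past, features of one attribute are updated independently. Before invention, the counts at each feature are independent Poisson variables.

An event is *overwhelming* if it fails with probability $q^{-\omega(1)}$. By Chernoff's bound, a Poisson variable or a sum of independent indicators with mean $\mu$ is overwhelmingly at most $2\mu+\log^{3/2}q$.

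### A. Reduction to a Competition Between Features

Let $M_g$ be the largest number of features with the same name. Let $D_g$ be the largest number of positive entries in a row or column of $N_g$, so that $M_g\le D_g$. Put

$$\theta_g=\frac1q\sum_ve^{-sy_g(v)/4}\le k.$$

**Lemma 1.** *Overwhelmingly $D_1\le s\log^2q$, and all but $q^{o(1)}$ features have $n_1(v)=1$. If $D_g\le q^{1/10}$, then:*

*(i) Outside a fraction $O(q^{-4/5})$ of each slice, $L_g(x)$ is the name of the strongest feature of $x$. Each $\sigma\ne\alpha_g(v)$ occupies at most a fraction $D_g/q$ of the slice of $v$.*

*(ii) Given the past, Eq. 2 holds within $q^{-3/4}$ in total variation.*

*(iii) Overwhelmingly, $D_{g+1}\le sM_g\log^2q$ and $M_{g+1}\le(1+C\theta_g)M_g+\log^2q$.*

**Proof.** In $L_0$ each symbol meets $k$ slices and occupies at most a fraction $1/q$ of each. A feature therefore sees a repeated symbol with probability at most $s^2/q$. Chernoff's bound gives the claims about generation 1.

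(i) Call $\sigma$ *shared at* $x$ if it has positive count at two features of $x$. Suppose that $\sigma=L_g(x)$ is not shared, and let $v^*$ be the strongest feature of $x$. The score of $\sigma$ is at least that of $\alpha_g(v^*)$, hence at least $n_g(v^*)\ge1$. So $\sigma$ has positive count at exactly one $v\in x$, and its score is $N_g(\sigma,v)\le n_g(v)\le n_g(v^*)$. All these inequalities are equalities, and the tie rule gives $v=v^*$ and $\sigma=\alpha_g(v^*)$.

Each feature shares a symbol with at most $D_g^2$ others, which proves the first claim. If $L_g(x)=\sigma\ne\alpha_g(v)$ and $v\in x$, then $\sigma$ has positive count at another feature of $x$. This proves the second claim.

(ii) The name of $v$ occupies a fraction $y'=y_g(v)+O(q^{-4/5})$ of its slice. Some other symbol is seen twice with probability at most $s^2D_g/q$. Poisson laws differ in total variation by at most the difference of their means.

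(iii) Fix $\sigma$, and let $p_v$ be its frequency in the slice of $v$. At most $M_g$ features are named $\sigma$. At most $D_g$ others have $N_g(\sigma,v)>0$, and these have $p_v\le D_g/q$. The remaining features have

$$p_v\le M_g/q+(D_g/q)^2\le2M_g/q.$$

Thus $\sum_vp_v\le CM_g$. Invention adds $O(1)$ features per symbol in expectation, and each feature sees $\operatorname{Poisson}(s)$ examples. Chernoff's bound now controls $D_{g+1}$.

A feature not named $\sigma$ can adopt it by seeing it at least twice, by inventing it, or by choosing it among symbols seen once. The first two events have total probability at most $(sp_v)^2+q^{-k}$. The third has probability at most

$$sp_v\,\Pr\big(\operatorname{Poisson}(sy')\le1\big)\;\mathbb E\frac1{1+\operatorname{Poisson}(s(1-y'-p_v))}\le Cp_ve^{-sy_g(v)/4}.$$

To obtain the inequality, bound the middle factor by $2e^{-sy'/2}$. Bound the last factor by $4/s$ if $y'\le\frac12$, and by 1 otherwise. The expected number of adopters is therefore at most $C\theta_gM_g+O(1)$. Apply Chernoff's bound within each attribute and take a union bound over $\sigma$. ∎

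We always have $\mathrm{Hom}(L_g)\le D_g/q$. By (i), $\mathrm{Comp}_i(L_g)$ is, up to $o(1)$, the fraction of meanings whose strongest feature belongs to attribute $i$.

**Coordinates.** Let $\Gamma_n$ be a gamma variable of shape $n$ and scale 1. Set

$$X_0=0,\qquad X_n=\min\{1,(\Gamma_{n+1}/s)^{1/(k-1)}\}\quad(n\ge1),\qquad t_n=\mathbb EX_n\uparrow1.$$

Define a Markov kernel $P$ on $[0,1]$ by $Pf(t_n)=\mathbb Ef(X_n)$, linear interpolation between the nodes $t_n$, and $Pf(1)=f(1)$. Since $P\,\mathrm{id}=\mathrm{id}$, this chain is a martingale absorbed at 0 and 1.

Give a feature of level $n$ the strength $Z(v)=t_{n-1}+U_v(t_n-t_{n-1})$. Let $G_g^i$ be the empirical distribution function of strengths in attribute $i$, and put

$$y_g^i(t)=\prod_{j\ne i}G_g^j(t),\qquad w_g^i=(y_g^i)^{1/(k-1)}.$$

Then $y_g(v)=y_g^i(Z(v))$ for $v$ in attribute $i$. For $u<1$, let $R_g^i(u)$ be the fraction of attribute $i$ with $w_g^i(Z(v))<u$. Set $R_g^i(1)=1$.

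Since $\Pr(\operatorname{Poisson}(z)\le n)=\Pr(\Gamma_{n+1}>z)$, Lemma 1(ii) gives

$$G_{g+1}=PR_g+\xi_{g+1}+O(q^{-3/4}),\qquad \xi_{g+1}:=G_{g+1}-\mathbb E[G_{g+1}\mid\text{past}].\tag{5}$$

For $g=1$ we instead take $Z(v)=U_v$ and $\xi_1=G_1-\mathrm{id}$. This misplaces only $q^{o(1)}$ features, so Eq. 5 still holds. By Donsker's theorem, $\sqrt q\,\xi_1$ converges to $k$ independent Brownian bridges.

### B. The Smoothing Operator

Write $\chi=\mathbf 1_{(0,1)}$ and $h(t)=t(1-t)$. Let $C_0$ be the space of continuous functions on $[0,1]$ that vanish at both ends. A nonnegative concave $f$ satisfies $f\ge\|f\|h$ and is $\|f\|/\delta$-Lipschitz on $[\delta,1-\delta]$.

**Lemma 2.**

*(i) Uniformly for $t,t'\in[\delta,1-\delta]$, a step from $t$ has variance $(\kappa(t)+o(1))/s$ and has length exceeding $z/\sqrt s$ with probability at most $Ce^{-cz}$. Also $|Pf(t)-Pf(t')|\le C\sqrt s\,|t-t'|\,\|f\|$.*

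*(ii) If $f(0)=f(1)=0$, then $|Pf(t)-Pf(t')|\le Cs\|f\|\,|t-t'|^{1/2}$ on $[0,1]$.*

*(iii) If $f\in C_0$ is concave, or if $f=\chi$, then every $P^nf$ is concave.*

*(iv) $P^{\lceil s\rceil}\chi\le C(\sqrt h+\chi/s)$.*

**Proof.** Let $p_n(u)=\Pr(\max\{1,\operatorname{Poisson}(su^{k-1})\}=n)$. Then $t_n-t_{n-1}=\int_0^1p_n$.

(i) In this range $n\asymp s$, $t_n=((n+1)/s)^{1/(k-1)}+O(1/s)$ and $t_n-t_{n-1}\asymp1/s$. Use the variance and exponential tails of $\Gamma_{n+1}$, together with $d_{TV}(\Gamma_n,\Gamma_{n+1})=O(n^{-1/2})$.

(ii) Put $\zeta_n=\Pr(\operatorname{Poisson}(s)>n)$. Across $[t_{n-1},t_n]$, the function $Pf$ changes by at most $2\|f\|\zeta_{n-1}$. This interval has length at least $\int p_n(u)u^{k-2}du\ge\zeta_n/((k-1)s)$. Since $\zeta_{n-1}/\zeta_n\le1+(n+1)/s$, the slope is at most $C(s+n)\|f\|$ in absolute value.

The interval lengths form a distribution on $n$ that is stochastically dominated by $1+\operatorname{Poisson}(s)$. Hence $\int|(Pf)'|^2\le Cs^2\|f\|^2$, and Cauchy–Schwarz applies.

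(iii) For concave $f\in C_0$, the slope of $Pf$ on the $n$th interval is $\int f'p_n/\int p_n$. The ratio $p_{n+1}/p_n$ increases with $u$, so these slopes decrease with $n$. This is the usual monotone likelihood ratio argument (18). For $\chi$, take increasing limits.

(iv) Put $V=\sqrt h$ and $W=V+\chi/s$. We claim that $PW\le W-c\chi/s$ for some $c\le1$. The right side is concave, so it suffices to check the nodes $t_n$ with $n\ge1$.

If $n+1\ge s$, then $\Pr(X_n=1)\ge c$, and Jensen's inequality for $V$ gives the claim.

Otherwise let $r=((n+1)/s)^{1/(k-1)}\ge t_n$. The variable $\Gamma_{n+1}$ lies in $[(n+1)/2,n+1]$ with probability at least $c$, and its density is at most $C/\sqrt{n+1}$. So, with probability at least $c$, both $X_n\le r$ and $|X_n-t_n|\ge cr/\sqrt{n+1}$. On $(0,r]$ we have $V''\le-r^{-3/2}/4$. Comparing $V$ with its tangent at $t_n$ gives

$$V(t_n)-\mathbb EV(X_n)\ge\frac{cr^{1/2}}{n+1}\ge\frac cs .$$

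This proves the claim. Summing it gives $(c/s)\sum_{j<n}P^j\chi\le W$. Since $P^j\chi$ decreases with $j$, (iv) follows. ∎

We use the classical spectral description of Eq. 3. Let $z_j$ be the positive zeros of the Bessel function $J_{1/(k-1)}$. The functions

$$\varphi_j(t)\propto\sqrt t\,J_{1/(k-1)}\big(z_jt^{(k-1)/2}\big)$$

form an orthonormal basis of $L^2(t^{k-3}dt)$ (17). They satisfy $|\varphi_j|\le Cj^Ch$ and $\varphi_1\asymp h$, and $z_j\asymp j$. For $\tau>0$ and $f\in C_0\cap L^2(t^{k-3}dt)$,

$$Q_\tau f=\sum_je^{-z_j^2\tau/8}\langle f,\varphi_j\rangle\varphi_j.\tag{6}$$

This space contains $\sqrt h$ and, almost surely, $B$. Put $\varphi=\varphi_1/\varphi_1(\frac12)$ and $\rho_n=\|P^n\chi\|$. If $f$ vanishes at both ends, then $\|P^nf\|\le\rho_n\|f\|$.

**Lemma 3.**

*(i) $\rho_{n+1}/\rho_n\to1$, uniformly in $n$.*

*(ii) If $n/s\to\tau<\infty$, then $P^nf\to Q_\tau f$ uniformly for each $f\in C_0$.*

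*(iii) If $n/s\to\infty$, then along a subsequence there is a nonzero finite measure $\nu$ on $(0,1)$ such that $P^nf/\rho_n\to(\int f\,d\nu)\varphi$ uniformly for each $f\in C_0$.*

**Proof.** (i) By concavity, $P^n\chi\ge(1-4\delta)\rho_n$ on some interval of length $\delta$ inside $[\delta,1-\delta]$. Apply Lemma 2(i) at its midpoint and let $\delta\to0$. Also $\rho_{n+1}\le\rho_n$.

(ii) A martingale chain with step variance $(\kappa+o(1))/s$ and negligible large jumps converges, on the time scale $s$, to Eq. 3 (16, ch. 7). By Lemma 2(i), this applies until the chain leaves $[\delta,1-\delta]$. After that time both processes are $[0,1]$-valued martingales started within $\delta$ of an endpoint. Each therefore moves by at most $2\delta$ in mean. Let $\delta\to0$.

(iii) Let $S=\lceil s\rceil$. Concavity and (ii) give $\rho_{n+S}\ge\rho_n\|P^Sh\|\ge c_1\rho_n$. For large $s$, Lemma 2(iv) gives $P^S\chi\le Ch+(c_1/2)\chi$. Applying $P^n$ yields

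$$c_1\rho_n\le C\|P^nh\|+c_1\rho_n/2.$$

By concavity, $P^nh(\frac12)\ge c\rho_n$. So the measures $P^n(\frac12,\cdot)/\rho_n$ on $(0,1)$, which have mass at most 1, have a nonzero vague subsequential limit $\nu$.

Now let $f\in C_0$ be concave and nonzero, and fix an integer $K$. Normalize $P^{n-(K+1)S}f$ to have norm 1, then apply $P^S$. The result is concave and lies between $ch$ and $C(\sqrt h+1/s)$. It therefore has uniform subsequential limits $F$, all satisfying $ch\le F\le C\sqrt h$.

By (ii), the remaining $KS$ steps send it to $Q_KF$. By Eq. 6, $Q_KF/Q_KF(\frac12)\to\varphi$ as $K\to\infty$, uniformly over such $F$. Hence $P^nf=P^nf(\frac12)(\varphi+o(1))$. Differences of concave functions are dense in $C_0$, which completes the proof. ∎

### C. The Linear Phase

**Lemma 4.** *Take $q$ independent variables with continuous distribution functions whose average is $F$. Let $\xi$ be their empirical distribution function minus $F$. For $z\ge1$, with probability at least $1-Cz^{-6}$,*

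$$|\xi(t)-\xi(t')|\le zq^{-1/2}\big(|F(t)-F(t')|+1/q\big)^{1/4}\quad\text{for all }t,t'.$$

**Proof.** For each $j\le\log_2q$, divide the line into $2^j$ intervals of $F$-mass $2^{-j}$. The increment of $\xi$ over one such interval has sixth moment at most $C(2^{-j}/q)^3$. The probability that any increment at scale $j$ exceeds $zq^{-1/2}2^{-j/4}$ is thus at most $Cz^{-6}2^{-j/2}$. Sum over $j$.

Any interval is a union of at most two dyadic intervals per scale and two end pieces. Each end piece is controlled by the true and empirical masses of the finest interval containing it. Sum these bounds and rescale $z$. ∎

Let $\varepsilon_g=G_g-\mathrm{id}$, and let $\Pi$ subtract the mean across attributes.

**Lemma 5.** *If $\|\varepsilon\|\le\eta$ with $\eta$ small, then $\|R-\mathrm{id}\|\le C\eta$ and*

$$R-\mathrm{id}=\lambda\Pi\varepsilon+O(\omega+\eta^{3/2}),$$

*where $\omega$ is the largest oscillation of $\varepsilon$ on an interval of length $\sqrt\eta$.*

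*At a point $u\in[\delta,1-\delta]$ it is enough that $|\varepsilon|\le\eta$ on $[u-2\eta,u+2\eta]$. The error at $u$ is then $O(\omega'+\eta^2)$, where $\omega'$ is the oscillation on that interval.*

**Proof.** A geometric mean lies between its smallest and largest arguments, so $|w^i(t)-t|\le\eta$. Moreover,

$$w^i(t)=t+\frac1{k-1}\sum_{j\ne i}\varepsilon^j(t)+\text{error}.$$

For $t\ge\sqrt\eta$, the error is $O(\eta^2/t)$ by Taylor's theorem. For smaller $t$ it is $O(\omega)$, because $\varepsilon(0)=0$.

Let $t^*$ be the first point where $w^i\ge u$. Then $|t^*-u|\le\eta$ and $R^i(u)=G^i(t^*-)$. Up to the stated errors,

$$R^i(u)-u=\varepsilon^i(u)-\frac1{k-1}\sum_{j\ne i}\varepsilon^j(u)=\lambda(\Pi\varepsilon)^i(u).\qquad∎$$

Put $a_g=\lambda^{g-1}\rho_{g-1}/\sqrt q$, and let $T$ be the first $g$ with $a_g\ge s^{-24}$. By Lemma 3(i), $a_{g+1}/a_g\to\lambda$ uniformly. Therefore $T=(1+o(1))\log q/(2\log\lambda)$.

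**Lemma 6.** *Whp, for all $g\le T$, we have $D_g=q^{o(1)}$, $\|\varepsilon_g\|\le Ca_g\log s$ and*

$$\varepsilon_g=\sum_{n=1}^g(\lambda P\Pi)^{g-n}\xi_n+O(a_g/s).\tag{7}$$

*Moreover, $\|\varepsilon_T-(\lambda P)^{T-1}\Pi\xi_1\|/a_T\to0$ in probability.*

**Proof.** Whp Lemma 4 holds for every $\xi_n$ with $z=n\log s$, and the overwhelming events of Lemma 1 hold whenever they apply. The sum in Eq. 7 then has norm at most

$$C\log s\sum_{n\le g}n\,a_{g-n+1}\le Ca_g\log s.$$

Assume inductively that $D_n\le q^{1/10}$ and $\|\varepsilon_n\|\le\eta_n:=a_n\log^2s$ for all $n\le g$, where $g<T$. Then $R_n=\mathrm{id}+o(1)$, so $\theta_n=o(1)$ uniformly. Lemma 1(iii) gives $D_{g+1}\le(1+o(1))^Tq^{o(1)}=q^{o(1)}$.

For $n\ge2$ we have $\varepsilon_n=P(R_{n-1}-\mathrm{id})+\xi_n+O(q^{-3/4})$, while $\varepsilon_1=\xi_1$. Apply Lemmas 2(ii) and 4, using $nq^{-1/2}\le Ca_n$. On an interval of length $\sqrt{\eta_n}$, the oscillation of $\varepsilon_n$ is at most

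$$Cs\eta_n^{5/4}+C\eta_n^{9/8}+Cq^{-3/4}\le Cs\eta_n^{9/8}.$$

Lemma 5 and Eq. 5 now give

$$\varepsilon_{n+1}=\lambda P\Pi\varepsilon_n+\xi_{n+1}+O(s^2a_n^{9/8}).$$

The sequence $a_n^{9/8}$ grows at a geometric rate larger than $\lambda$. So the accumulated error is

$$O\Big(\sum_{n\le g}\lambda^{g-n}s^2a_n^{9/8}\Big)=O(s^2a_g^{9/8})=O(a_g/s).$$

This proves Eq. 7 at $g+1$ and closes the induction.

Finally, fix $n\ge2$ and $t\in(0,1)$. Consider features whose value of $w_{n-1}^i$ is bounded away from $t$. By Lemma 2(i), their conditional probability of having strength at most $t$ tends to 0 or 1. Since $R_{n-1}=\mathrm{id}+o(1)$, the conditional variance of $\sqrt q\,\xi_n^i(t)$ tends to zero.

Lemma 4 supplies equicontinuity and uniform integrability, so $\sqrt q\,\mathbb E\|\xi_n\|\to0$. These expectations are also bounded uniformly in $n$. The weights $a_{T-n+1}/a_T$ decay geometrically, so dominated convergence removes all terms with $n\ge2$. ∎

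In particular, whp $\mathrm{Comp}_i(L_g)=\int_0^1u^{k-1}du+o(1)=1/k+o(1)$ for all $i$ and $1\le g\le T$.

### D. Stability

**Lemma 7.** *Suppose that $D_{g_0}\le q^{1/10}$ and $\log H=o(s)$. Write $\alpha=\alpha_{g_0}$. Whp the following conclusions hold uniformly for $g_0\le g\le g_0+H$.*

*(a) Let $k=2$ and fix $\gamma>0$. Let $A_i$ be a set of features of attribute $i$, with $|A_1|+|A_2|\ge(1+\gamma)q$. Suppose that at $g_0$ every member of $A_1$ is stronger than every member of $A_2$. Then $L_g(x)=\alpha(x_1)$ for all but $o(q^2)$ meanings in $A_1\times A_2$.*

*(b) For any $k$, if $L_{g_0}(x)=\alpha(x_1)$ outside a fraction $o(1)$ of meanings, then the same holds for $L_g$.*

**Proof.** In case (a), put $\delta=\gamma/10$. Call $x$ *proper* in $L$ if at least one of the following holds:

- $x_1\notin A_1$;
- $L(x)=\alpha(x_1)$;
- $x_2\notin A_2$ and $L(x)=\alpha(x_2)$.

In case (b), put $\delta=1/(10k)$ and call $x$ proper if $L(x)=\alpha(x_1)$. Here we take $A_1$ and $A_2$ to be whole attributes, and treat attributes $3,\dots,k$ like attribute 2. In both cases only a fraction $o(1)$ of meanings is improper at $g_0$.

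Call a feature $v$ *reliable* in a generation if it occurs in at most $2s$ examples and meets whichever of these conditions applies:

- For $v\in A_1$, the count of $\alpha(v)$ is at least $(|A_2|/q-2\delta)s$, and every other count is at most $3\delta s$.
- For $v$ in attribute 2, every count is at most $(1-|A_1|/q+3\delta)s$. The count of $\alpha(v)$ is exempt when $v\notin A_2$.

Suppose that at most a fraction $\delta$ of the slice of $v$ is improper. We claim that $v$ is reliable in the next generation with probability at least $1-Ce^{-cs}$. Poisson tail bounds control its total number of examples and the required lower bound. They also control the number of its examples that are improper or have $x_1\notin A_1$, with slack $\delta s$ to spare.

On the rest of the slice, each symbol whose count must be bounded above has frequency $p_\sigma\le q^{-9/10}$. One of these symbols is seen $j=\lceil\delta s\rceil$ times with probability at most

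$$\sum_\sigma\frac{(sp_\sigma)^j}{j!}\le q^{-9(j-1)/10}e^s.$$

This proves the claim.

Conversely, suppose that all features of $x$ are reliable and that no example contains two of them. Then $x$ is proper. Indeed, if $x_1\in A_1$, the score of $\alpha(x_1)$ is at least $(|A_2|/q-2\delta)s$. A symbol that would make $x$ improper scores at most $(1-|A_1|/q+6\delta)s$ in case (a), and at most $3k\delta s$ in case (b). Both are smaller.

Whp each of the $H$ samples has at most $2m$ examples. Meanings that share two features with an example then form a fraction $O(s/q)$ of the slice of any reliable feature.

Initially discard the $o(q)$ features whose slices have improper fraction above $\delta$. Afterward, discard a feature the first time it is unreliable. While fewer than $\delta q/2$ features have been discarded, every remaining slice has improper fraction at most $\delta$. Stop at the first generation in which this number is reached. The expected number discarded by then is at most $o(q)+CqHe^{-cs}=o(q)$. Markov's inequality completes the proof. ∎

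In the remaining proofs we use Eq. 5 for $q^{o(1)}$ generations after $T$. By Lemma 4, whp $\|\xi_g\|\le q^{-1/3}$ in all of them.

### E. Proof of Theorem 2

Here $\lambda=2$ and $T/s\to\tau$. By Lemmas 3(ii) and 6,

$$\frac{\sqrt{2q}}{2^{T-1}}\,(\varepsilon_T^1,\varepsilon_T^2)\to(-\Psi,\Psi),\qquad\Psi=Q_\tau B,$$

in distribution. Couple the state at generation $T$ with $\Psi$ so that the convergence holds in probability.

Put $n_0=\lceil25\log_2s\rceil$ and $T^*=T+n_0$. Lemma 1(iii) gives $D_g\le C^{n_0}q^{o(1)}=q^{o(1)}$ up to $T^*$. This proves the homonymy bound.

**Doubling.** Suppose that $G^1(t)\le t-\eta$ and $G^2(t)\ge t+\eta$ on an interval $J$ bounded away from 0 and 1. Since $w^1=G^2$ and $w^2=G^1$, whenever $u\pm\eta\in J$ we have

$$R^1(u)\le G^1(u-\eta)\le u-2\eta,\qquad R^2(u)\ge G^2((u+\eta)-)\ge u+2\eta.$$

Apply Eq. 5 and Lemma 2(i). In the next generation the original inequalities hold with $2\eta-s^{-\omega(1)}$ in place of $\eta$, on $J$ shortened by $\eta+s^{-1/3}$ at each end.

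Let $\Psi>0$ on $J=[u_-,u_+]$, and fix $\delta<|J|/4$. At generation $T$ we may start with $\eta=2^{-n_0}(|J|/2-\delta)$, because this is $o(a_T)$. After $n_0$ steps the interval still contains the midpoint of $J$. At that point,

$$G_{T^*}^1\le u_-+2\delta,\qquad G_{T^*}^2\ge u_+-2\delta.$$

Represent a meaning by the ranks $(u,u')\in[0,1]^2$ of its features within their attributes at $T^*$. We have shown that a positive nodal interval $(u_-,u_+)$ gives attribute 1 the rectangle $(u_-,1]\times[0,u_+)$, up to arbitrarily thin margins. Likewise, a negative interval gives attribute 2 the rectangle $[0,u_+)\times(u_-,1]$. Lemma 7(a) preserves the language on each rectangle.

**The rectangles cover the square.** Write $B=B(\frac12)\Lambda+B'$, where $\Lambda(t)=2\min(t,1-t)$ and $B'$ is independent of $B(\frac12)$. On a compact subinterval of $(0,1)$, the maximum and minimum of $\Psi$ increase strictly with $B(\frac12)$. So, almost surely, neither equals zero for any such interval with rational endpoints. Thus $\Psi$ takes both signs near each interior zero. Its zero set also has measure zero, since each $\Psi(t)$ is a nondegenerate Gaussian.

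Let $u>u'$ lie in different nodal intervals. Then $\Psi$ is positive somewhere between them, so $(u,u')$ belongs to a rectangle of attribute 1. The case $u<u'$ is symmetric. If $u$ and $u'$ lie in the same nodal interval, its sign decides the winner.

Finitely many rectangles therefore cover all but an arbitrarily small area, and the chain settles at $T^*$. Attribute 1 receives area $\frac12+\frac12\sum_I\operatorname{sign}(I)|I|^2$, and attribute 2 receives the rest. This proves Eq. 4.

**The function $p$.** The limit equals 1 exactly when $\Psi$ has no zero in $(0,1)$. A Brownian bridge has such zeros, so $p(0)=0$. The semigroup preserves strict positivity, so $p$ is nondecreasing. Since $\langle B,\varphi_1\rangle\ne0$ almost surely, Eq. 6 gives $p(\tau)\to1$.

For $\tau>0$, Eq. 6 shows that $Q_\tau B'/h$ is almost surely bounded, while $Q_\tau\Lambda\ge ch$. Large values of $B(\frac12)$ therefore give $p(\tau)>0$. Finally, $B$ has full support in $C_0$ and $Q_\tau\varphi_2$ changes sign, so $p(\tau)<1$. ∎

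### F. Proof of Theorem 1 and Corollary 4

Now $T/s\to\infty$. Put $T^*=T+\lceil s\rceil=(1+o(1))T$. Part (b) follows from the remark after Lemma 6. Lemma 1(iii) gives $D_g\le C^sq^{o(1)}=q^{o(1)}$ up to $T^*$, which proves the homonymy bound.

By Lemmas 3(iii) and 6,

$$\varepsilon_T/a_T=(\Pi Y)\varphi+o(1)\quad\text{in probability},\qquad Y_i=\sqrt q\int\xi_1^i\,d\nu.\tag{8}$$

The $Y_i$ converge to independent, identically distributed, nondegenerate Gaussians. Relabel the attributes so that $Y_1$ is smallest, and fix a small $\delta>0$. By choosing $c_0>0$ small, we may assume with probability arbitrarily close to 1 that

$$\varepsilon_T^j-\varepsilon_T^1\ge3c_0a_T\quad\text{on }[\delta,1-\delta]\text{ for all }j\ne1.$$

**Step 1: a regular approximation.** In Eq. 7 at $g=T$, drop the negligible term $n=T$. Replace each remaining $\xi_n$ by its linear interpolant on a mesh of size $1/\lceil s^{1/40}\rceil$. By Lemma 4, this changes $\xi_n$ by at most $Cn(\log s)q^{-1/2}s^{-1/160}$.

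The total variation of the interpolant's slope is at most $Cs^{1/20}\|\xi_n\|$. Each component is therefore a difference of two concave functions in $C_0$ whose norms obey the same bound. Powers of $P$ preserve concavity. Summing as in Lemma 6, we obtain

$$\varepsilon_T=a_T\big(\psi+O(s^{-1/200})\big),$$

where $\Pi\psi=\psi$, $\|\psi\|\le C\log s$, and $\psi$ is $s^{1/10}$-Lipschitz on $[\delta,1-\delta]$.

**Step 2: the lead outgrows the noise.** Put $\beta_n=\lambda^na_T$ and $\eta_n=C\beta_n\log s$. We follow the chain until the first $n$ with $\beta_n\ge s^{-1/2+\gamma}$, where $\gamma>0$ will be chosen small. This takes $O(\log s)$ generations. Define $E_n$ and $\tilde E_n$ by

$$\varepsilon_{T+n}=\beta_n(\psi+E_n),\qquad R_{T+n}-\mathrm{id}=\beta_{n+1}(\psi+\tilde E_n).$$

Let $J_j$ be $[\delta,1-\delta]$ shortened by $js^{-1/3}$ at each end, and put $r_n=\sup_{J_{2n+1}}|\tilde E_n|$. Let $\omega_n$ be the largest oscillation of $E_n$ on a subinterval of $J_{2n}$ of length $4\eta_n$.

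As long as $|E_n|\le1$ on $J_{2n}$, the local form of Lemma 5 and Eq. 5 give

$$\tilde E_n=\Pi E_n+O(\omega_n+s^{-1/4})\ \text{ on }J_{2n+1},\qquad E_{n+1}=P\tilde E_n+O(s^{-1/4})\ \text{ on }J_{2n+2}.$$

Outside $J_{2n+1}$, the function $\tilde E_n$ is bounded by a power of $s$. By Lemma 2(i), those values contribute $s^{-\omega(1)}$ to the second formula. The same lemma gives

$$\omega_{n+1}\le C\min(1,\sqrt s\,\eta_{n+1})\,r_n+Cs^{-1/4}.$$

Consequently,

$$r_{n+1}\le\big(1+C\min(1,\sqrt s\,\eta_{n+1})\big)r_n+Cs^{-1/4},\qquad r_0\le Cs^{-1/200}.$$

Because $\eta_n$ grows geometrically, the product of these factors is at most $s^{C\gamma+o(1)}$, with $C$ independent of $\gamma$. For small $\gamma$, both errors therefore remain $o(1)$.

Put $\eta=c_0s^{-1/2+\gamma}$. At the end of this step we have

$$G^j(t)\ge G^1(t)+\eta\quad\text{for all }j\ne1,\text{ whenever }G^1(t)\in[3\delta,1-3\delta].\tag{9}$$

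**Step 3: the leader takes over.** Put $\Delta=s^{-1/2+\gamma/2}$. Suppose that two points $t,t'$ satisfy $y^j(t')\le y^1(t)-\Delta$ for all $j\ne1$. We claim that in the next generation some point $t''$ satisfies

$$G_{\rm new}^1(t'')\le G^1(t)+s^{-3},\qquad G_{\rm new}^j(t'')\ge G^j(t')-s^{-3}\quad(j\ne1).\tag{10}$$

Take $t''=t_n$ with $n=\lfloor s(y^1(t)-\Delta/2)\rfloor\ge1$. Under Eq. 2, a feature of attribute 1 above $t$ receives a level greater than $n$. A feature of attribute $j$ at or below $t'$ receives a level at most $n$. Each statement fails with probability at most $e^{-cs^\gamma}$. So Eq. 5 gives Eq. 10, simultaneously for all such $t,t'$.

First take $t'=t$, and note that

$$y^1-y^j=(G^j-G^1)\prod_{l\ne1,j}G^l.$$

Apply Eq. 10 at every value of $G^1$ in the range of Eq. 9, and use monotonicity of the new distribution functions. In each generation, the lead and the range in Eq. 9 shrink by only $O(s^{-3})$. Up to $T^*$ the lead therefore remains at least $\eta/2$ whenever $G^1\in[4\delta,1-4\delta]$. On this range $y^j\le y^1-2\eta'$, where $\eta'=\delta^{k-2}\eta/4\gg\Delta$.

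Now place a marker $t$ where $G^1$ first reaches $5\delta$. Let $t'\ge t$ be the first point at which

$$y^1(t')\ge y^1(t)+\eta'\qquad\text{or}\qquad G^1(t')\ge1-5\delta.$$

All jumps have size at most $1/q$, so $y^j(t')\le y^1(t)-\eta'+1/q$ and Eq. 10 applies. Take $t''$ as the new marker, moving it right if necessary until $G^1$ reaches $5\delta$. Repeat this up to $T^*$.

At the marker, $G^1$ remains $5\delta+o(1)$, and each $G^j$ falls by at most $s^{-3}$ per generation. Whenever the first alternative occurs, $y^1$ at the marker rises by at least $\eta'/2$. So the second alternative occurs within $2/\eta'+1=o(\sqrt s)$ generations. From then on, $G^j\ge1-6\delta$ at the marker for all $j\ne1$.

At $T^*$, attribute 1 is therefore strongest on at least a fraction $(1-6\delta)^k$ of meanings. Since $\delta$ was arbitrary, $\mathrm{Comp}(L_{T^*})\to1$ in probability. Lemma 7(b) shows that the chain settles. This proves Theorem 1. ∎

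For Corollary 4, each slot whp selects the attribute that minimizes $Y_i$ in Eq. 8. These variables depend only on that slot's first-generation variables $U_v$. The choices are therefore asymptotically independent and uniform, and a union bound gives the stated probability.

Suppose that every attribute has a slot. Outside a fraction $o(1)$ of meanings, the signal then lists a name for each feature of the meaning. Each name belongs to at most $q^{o(1)}$ features, so the signal is at most $q^{o(1)}$-to-one on these meanings. Its entropy is therefore $(1-o(1))k\log q$. ∎
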